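# Discretized Elliptic Diffusions over Infinite Time: Polynomial Weak Error despite Exponentially Slow Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak error bounds that hold for all time are usually derived from a convergence rate of the diffusion. In non-convex problems this rate can be exponentially small, and the bounds then require exponentially small step sizes. We remove this loss for elliptic diffusions in a fixed dimension $d$.

Consider a diffusion with smooth coefficients and bounded, uniformly elliptic noise, whose drift is of order one in a ball of radius $R$ and points inwards outside it. Its relaxation time may be exponential in $R$. Take any discretization with step size $\eta$ that satisfies Milstein's moment conditions for weak order $k$, together with exponential moment bounds. We prove that its error on smooth bounded test functions is $O(\eta^kR^{3d/2+1})$, uniformly in the number of steps. No strong error, reversibility or Wasserstein rate is assumed. For diffusions designed to target a Gibbs measure, with bounded skew-symmetric part, the bound improves to $O(\eta^kR^{d+1})$.

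For $d\ge2$, we show that these exponents cannot be taken below $3d/2$ and $d$ respectively, already for the Euler discretization. As an application, the discretization term in the optimization error of such designed diffusions is polynomial in the inverse temperature at every iteration.

# Chapter 1. Introduction

This paper asks how small a step size must be for a discretization to follow the law of a diffusion forever. We show that the answer is governed by the volume of the region that the diffusion explores, however long the exploration takes.

## 1.1 Optimization by Slow Diffusions

A diffusion with invariant measure $p_\gamma\propto e^{-\gamma f}$ concentrates near the global minimizers of $f$ when $\gamma$ is large. This underlies the guarantees for the Langevin algorithm in [RRT17], and for diffusions with state-dependent noise in [EMS18].

Toulis [Tou19] splits the optimization error of the last iterate $X_N$ into three terms:

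$$E f(X_N)-\min f\le |E f(X_N)-E f(Z_{N\eta})|+|E f(Z_{N\eta})-p_\gamma(f)|+(p_\gamma(f)-\min f).$$

Here $Z$ is the diffusion. If $f$ has several wells, the second term may become small only after a time exponential in $\gamma$. The first term must be controlled over this whole period.

## 1.2 Diffusions and Infinite-Time Error

Milstein's theorem [Mil94] turns local weak error into global weak error on a bounded time interval. Theorem 1 of [Tou19] reaches infinite time by assuming a strong local error bound and a Wasserstein rate. Its constant contains the relaxation time. The thesis ends by asking whether strong error can be avoided.

For smooth elliptic diffusions it can, by using the decay of derivatives of the semigroup or a Poisson equation [Tal90, MST10, EMS18, CDO21]. General schemes that combine a finite-time error with a convergence rate appear in [SS24, LWY26]. These arguments still pay for the relaxation time, since each local error is charged in full until the diffusion forgets it. The bounds of [MFWB19] need no convergence rate, but grow with the time horizon.

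The closest result without such a factor concerns finite Markov chains. O'Cinneide [OCi93] showed that a small relative change $\epsilon$ in the off-diagonal transition probabilities of an $n$-state chain changes its stationary law by $O(n\epsilon)$; see also [TVW15]. This does not cover intermediate times. Moreover, weak consistency of a discretization gives no relative control of its transition probabilities.

Our starting point is that the error made in one step is proportional to the local oscillation of the smooth statistic $u_t(x)=E^x\varphi(Z_t)$. While the process waits in a well, this oscillation is tiny. We bound its sum over all steps using convex functions of $u_t$ with a kink at each of the values $u_t(z)$, in the spirit of Tanaka's formula.

The kinks move with $t$. We show that a kink which changes direction $L$ times costs only $\sqrt L$. We then show that, up to a small error, $L$ is little more than the volume $n\asymp R^d$. This gives the factor $n^{3/2}$. The bound on $L$ adapts an idea of Aldous and Shepp [AS87], who showed that a chain with few states cannot keep time accurately.

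## 1.3 Summary of Contributions

We assume smooth coefficients, bounded and uniformly elliptic noise, and confinement to a ball of radius $R$ (Conditions 1 and 2). Constants may depend on the dimension.

1. (Chapters 3–5) For every discretization satisfying the order-$k$ moment conditions in Condition 4, the weak error is $O(\eta^kR^{3d/2+1})$ at all times. For diffusions in Gibbs form (Condition 3), it is $O(\eta^kR^{d+1})$.
2. (Chapter 6) For the Euler discretization of a smooth dissipative diffusion with bounded elliptic noise targeting $p_\gamma$, the first term in the decomposition above is $O(\eta\gamma^{d+2}+e^{-\gamma})$ for all $N$, provided $\eta\le c/\gamma$.
3. (Chapter 7) For $d\ge2$ and the Euler discretization, both exponents of $R$ are optimal up to the additive $1$.

## 1.4 Layout

Chapter 2 states the conditions and recalls standard estimates. Chapter 3 bounds the one-step error by a local oscillation. Chapter 4 studies how smooth statistics oscillate in time. Chapter 5 proves the main theorem, and Chapter 6 applies it to optimization. Chapter 7 gives the examples, and Chapter 8 concludes.

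# Chapter 2. Preliminaries

## 2.1 Ito Diffusions

Let $dZ_t=b(Z_t)dt+\sigma(Z_t)dW_t$ in $\mathbb R^d$, and put $a=\sigma\sigma^T$. The semigroup is $P_t$, and the generator is
$$\mathcal Av=\langle b,\nabla v\rangle+\tfrac12\langle a,\nabla^2v\rangle_F .$$

Fix an integer $k\ge1$ and numbers $\Lambda\ge1$, $R\ge2$. Put $\lambda(x)=1+|x|/R$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The constants $c,C$, and those implicit in $\lesssim$, depend only on $d,k,\Lambda$.

**Condition 1.** *Regularity and ellipticity.* We have $\Lambda^{-1}I\preceq a\preceq\Lambda I$ and $|b|\le\Lambda\lambda$. The derivatives of $b$ and $\sigma$ of orders $1,\dots,2k+4$ are bounded by $\Lambda$.

**Condition 2.** *Confinement.* For $|x|\ge R$, we have $\langle b(x),x\rangle\le-|x|/\Lambda$.

These conditions allow barriers of height of order $R$, and hence relaxation times $e^{cR}$. The next condition describes the designed diffusions of [EMS18, Tou19]. It is assumed only where stated.

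**Condition 3.** *Gibbs form.* For $p\propto e^{-U}$ and a skew-symmetric matrix field $S$,
$$b=\frac1{2p}\langle\nabla,p(a+S)\rangle ,$$
where the divergence acts on rows. Moreover $|S|\le\Lambda$ and $|\nabla U|\le\Lambda\lambda$. The derivatives of $S$ and $\nabla U$ of orders $1,\dots,2k+4$ are bounded by $\Lambda$.

## 2.2 Discretizations

A discretization with step size $\eta\le1$ is a Markov chain $X_m$ with kernel $Q$, started at $x_0$. For one step from a point $x$, write $\Delta_X=X_1-x$ and $\Delta_Z=Z_\eta-x$.

**Condition 4.** *Weak order $k$ and bounded moments.* For all $x$ and all multi-indices with $1\le|\alpha|\le2k+1$,
$$|E^x\Delta_X^\alpha-E^x\Delta_Z^\alpha|\le\Lambda\lambda(x)^\Lambda\eta^{k+1},\qquad E^x\exp\Big(\frac{|\Delta_X|}{\Lambda\lambda(x)\sqrt\eta}\Big)\le2 .$$
In addition, $\sup_mE^{x_0}e^{|X_m|/\Lambda}\le e^{\Lambda R}$.

The first inequality is Milstein's condition. After enlarging $\Lambda$, the Euler discretization
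$$X_{m+1}=X_m+\eta b(X_m)+\sqrt\eta\,\sigma(X_m)\bar W_m,\qquad \bar W_m\sim N(0,I),$$
satisfies the first two inequalities with $k=1$ [Mil94]. The increment $\Delta_Z$ also satisfies the second one, with a larger constant. The chain is not required to have a density.

## 2.3 A Slow Rate of Convergence

We need one crude estimate. Only the logarithm of its time scale will enter the final bound.

**Lemma 1.** *Under Conditions 1 and 2, there is $\theta_0\in(0,1/\Lambda]$ such that $\mathcal V=e^{\theta_0\langle x\rangle}$ satisfies $\mathcal A\mathcal V\le-c_0\mathcal V+e^{C_0R}$. The diffusion has an invariant probability measure $p$, and for $|\varphi|\le1$,*
$$|P_t\varphi(x)-p(\varphi)|\le e^{C_0R}\,\mathcal V(x)\exp(-te^{-C_0R}).$$

**Proof** We have
$$\mathcal A\mathcal V/\mathcal V=\theta_0\langle b,x\rangle/\langle x\rangle+O(\theta_0/\langle x\rangle+\theta_0^2),$$
which gives the drift inequality for small $\theta_0$.

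On $B(0,CR)$ the coefficients are bounded. Chaining $\lceil R\rceil$ unit-time local lower bounds for the transition density [Aro67] shows that, for $x$ in this ball, $P_{\lceil R\rceil}(x,\cdot)$ dominates $e^{-C'R}$ times the uniform law on $B(0,1)$. The quantitative Harris theorem [HM11] now gives contraction by a factor $1-ce^{-C'R}$, in a norm comparable to the $\mathcal V$-weighted norm up to factors $e^{CR}$. □

The constants $c_0,C_0$ may change from line to line. They never depend on the constants $C_1,C_2$ introduced next.

## 2.4 A Periodic Diffusion

Set $T_0=e^{C_1R}$ and $R'=\lceil C_2R\rceil$. In Chapter 5 we first choose $C_1$ large, and then $C_2$.

Let $\chi$ be a smooth cutoff on the scale $R'$, equal to one on $B(0,R')$ and supported in $B(0,3R'/2)$. Put $\bar a=\chi a+(1-\chi)I$ and $\bar b=\chi b$, and extend them with period $4R'$ in each coordinate.

Under Condition 3, define $\bar b$ instead by the Gibbs formula, using $\bar a$, $\bar S=\chi S$ and $\bar U=\chi\cdot(U-U(0))$. In this case $|\bar U|\lesssim R$.

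The new coefficients are bounded, elliptic, and agree with the old ones on $B(0,R')$. Write $\bar Z$, $\bar P_t$, $\bar{\mathcal A}$ for the corresponding objects. The torus $\mathbb T$ of side $4R'$ has volume $n\lesssim R^d$.

We use the following standard facts [Fri64, Aro67, Lun95]. Their constants do not depend on the period.

* **(F1)** If $\partial_tv=\mathcal Av$ on $[t-1,t]\times B(y,1)$, then $|\nabla^jv_t(y)|\lesssim\lambda(y)^{2k+2}\sup|v|$ for $j\le2k+2$. This is the interior Schauder estimate on the scale $1/\lambda(y)$.
* **(F2)** For $s\in[1,4]$ and $j\le2k+2$, the transition density of $\bar Z$ on $\mathbb R^d$ satisfies $|\nabla_x^j\bar p_s(x,y)|\lesssim e^{-c|x-y|^2}$ and $\bar p_s(x,y)\gtrsim e^{-C|x-y|^2}$.
* **(F3)** On $C(\mathbb T)$, the operator $\bar{\mathcal A}$ has compact resolvent and has $C^2(\mathbb T)$ as a core. We have $\|\nabla v\|_\infty\lesssim\|v\|_\infty+\|\bar{\mathcal A}v\|_\infty$. There is a constant $\omega_*$ such that $\|(i\omega-\bar{\mathcal A})^{-1}\|\lesssim1/|\omega|$ for real $|\omega|\ge\omega_*$.

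Differentiating the stochastic flow also gives $\|P_t\varphi\|_{C^{2k+2}}\lesssim\|\varphi\|_{C^{2k+2}}$ for $t\le7$.

# Chapter 3. Weak Error and Local Oscillation

## 3.1 One-Step Estimates

**Lemma 2.** *Assume Conditions 1, 2 and 4. In each statement, the derivative bound is assumed for all $y$ and all $1\le j\le2k+2$.*

1. *Fix $\theta>0$. If $|x|\le R'$ and $|\nabla^jv(y)|\le e^{\theta|x-y|}$, then $|(Q-P_\eta)v(x)|\le C_\theta\eta^{k+1}$ for $\eta\le c_\theta$.*
2. *If $|\nabla^jv|\le1$, then $|(Q-P_\eta)v|\lesssim\eta^{k+1}\lambda^{C_0}$ and $|(Q-\bar P_\eta)v|\lesssim\eta\lambda^{C_0}$.*
3. *If $|\nabla^jv(y)|\le\lambda(y)^{2k+2}\min(1,\epsilon e^{|y|})$, then $E|(Q-P_\eta)v(X_m)|\le\eta^{k+1}e^{C_0R}\epsilon^{c_0}$ for all $m$.*

**Proof** Expand $v$ to order $2k+1$ at $x$. Condition 4 gives
$$|(Q-P_\eta)v(x)|\lesssim\eta^{k+1}\lambda(x)^\Lambda\max_j|\nabla^jv(x)|+\sum_{\Delta\in\{\Delta_X,\Delta_Z\}}E^x\Big[|\Delta|^{2k+2}\sup_{|y-x|\le|\Delta|}|\nabla^{2k+2}v(y)|\Big].$$
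The exponential moments of the increments give statement 1 and the first half of statement 2. The second half follows from a second-order expansion, since the first two moments of each increment are $O(\eta\lambda^{C_0})$.

For statement 3, use $\min(1,\epsilon e^{|y|})\le\epsilon^{c_0}e^{c_0|y|}$ with $c_0$ small, and apply Hölder's inequality. By Condition 4 and Lemma 1, both $X_m$ and $X_m+\Delta$ have an exponential moment bounded by $e^{C_0R}$. □

## 3.2 Local Oscillation

For bounded $v$, define
$$o_j[v](z)=\iint_{B(z,j)^2}|v(y)-v(y')|\,dy\,dy',\qquad\Omega[v](x)=\int_{\mathbb R^d} e^{-\theta\langle x-z\rangle}o_1[v](z)\,dz .$$
Both quantities are seminorms in $v$, bounded by $C\|v\|_\infty$. Directly from the definition,
$$\Omega[v](y)\le e^{\theta|x-y|}\Omega[v](x),\qquad|\nabla^j\Omega[v]|\lesssim\Omega[v],\qquad\Omega[F\circ v]\le\mathrm{Lip}(F)\,\Omega[v].\tag{3.1}$$

**Lemma 3.** *For a sufficiently large constant $\theta$, fixed from now on,*
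$$\bar{\mathcal A}\,\Omega[v]\ge2\Omega[v]-Co_2[v].\tag{3.2}$$
*Moreover, for $s\in[1,4]$ and $1\le j\le2k+2$,*
$$|\nabla^j\bar P_sv|\lesssim\Omega[v].\tag{3.3}$$

**Proof** For $|x-z|\ge1$, ellipticity gives
$$\bar{\mathcal A}e^{-\theta\langle x-z\rangle}\ge(c\theta^2-C\theta)e^{-\theta\langle x-z\rangle}.$$
Choose $\theta$ so that the prefactor is at least $2$. For $|x-z|<1$ we have $o_1[v](z)\le o_2[v](x)$. This proves (3.2).

Let $v_y$ be the average of $v$ on $B(y,1/4)$. If $|y-y'|\le1/4$ and $z\in B(y,1/2)$, then $B(z,1)$ contains both $B(y,1/4)$ and $B(y',1/4)$. Therefore
$$|v_y-v_{y'}|+\int_{B(y,1/4)}|v-v_y|\lesssim\Omega[v](y).$$
Summing along the segment from $x$ to $y$ and using (3.1),
$$\int_{B(y,1/4)}|v-v_x|\lesssim(1+|x-y|)e^{\theta|x-y|}\Omega[v](x).$$
Since $\nabla^j\bar P_sv(x)=\int\nabla_x^j\bar p_s(x,y)(v(y)-v_x)\,dy$, the Gaussian bound (F2) gives (3.3). □

# Chapter 4. Oscillation in Time

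## 4.1 A Resolvent Bound

A statistic can oscillate many times only if the diffusion acts as an accurate clock. The next result limits this accuracy in terms of the volume, at every frequency however low.

**Proposition 1.** *For all real $\omega\ne0$,*
$$\|(i\omega-\bar{\mathcal A})^{-1}\|_{C(\mathbb T)\to C(\mathbb T)}\le M/|\omega|,$$
*where $M=CR^d$. Under Condition 3, one can take $M=C\sqrt R$.*

**Proof** By (F3) and the Fredholm alternative, it suffices to prove an a priori bound for $0<|\omega|\le\omega_*$. Take a complex-valued $v\in C^2(\mathbb T)$ with $\|v\|_\infty=1$, and put
$$g=i\omega v-\bar{\mathcal A}v,\qquad\delta=\|g\|_\infty/|\omega|.$$
We must show that $\delta\ge1/M$, so assume $\delta\le1/10$. Then $\|\nabla v\|_\infty\lesssim1$ by (F3). Multiplying by a phase, assume $v(x)=1$ for some $x$.

*General case.* Start $\bar Z$ at $x$ and put $T=\pi/|\omega|$. The process $Y_t=e^{-i\omega t}v(\bar Z_t)$ has drift $-e^{-i\omega t}g(\bar Z_t)$. Hence
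$$E[1+\operatorname{Re}v(\bar Z_T)]\le\pi\delta,$$
and $\operatorname{Re}v(\bar Z_T)\le0$ with probability at least $1/2$. Since $|Y_t|\le1=|Y_0|$, Ito's formula for $|Y|^2$ gives
$$E\int_0^{T+2}|\nabla v(\bar Z_t)|^2dt\lesssim(T+2)\|g\|_\infty\lesssim\delta .$$

Divide $\mathbb T$ into $n$ unit cubes. For a cube $B$, let $e_B$ be the $L^2$ norm of $\nabla v$ on the concentric cube of side three. Apply the strong Markov property at the first visit to $B$, and use the lower bound in (F2) between one and two time units later. The enlarged cubes have bounded overlap, so
$$E\sum_{B\text{ visited by time }T}e_B^2\lesssim\delta.\tag{4.1}$$

Suppose that $\operatorname{Re}v(\bar Z_T)\le0$. There is a chain of distinct visited cubes, each touching the next, from the cube of $x$ to that of $\bar Z_T$. By the Poincaré inequality, the average of $v$ on a cube $B$ of this chain differs from the next average by at most $Ce_B$.

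If the value of $v$ at either endpoint of the path differs from the average on its cube by at least $1/4$, the Lipschitz bound gives $e_B\ge c$ for that cube. Otherwise the first and last averages differ by at least $1/2$, so $\sum e_B\ge c$. In both cases $\sum e_B^2\ge c/n$. By (4.1), $\delta\ge c/n$.

*Gibbs case.* We use the classical $L^q$ computation for operators in divergence form [Ouh05]. Let $\bar p\propto e^{-\bar U}$ be normalized on $\mathbb T$, and let $q=R$. Where $v\ne0$, write $v^*\nabla v=|v|(\xi+i\zeta)$ with $\xi,\zeta$ real and $v^*$ the complex conjugate. Testing the equation against $|v|^{q-2}v^*\bar p$ gives
$$i\omega\|v\|_{L^q(\bar p)}^q+\frac12\int\bar p\,|v|^{q-2}\big((q-1)\xi-i\zeta\big)^T(\bar a-\bar S)(\xi+i\zeta)=\int\bar p\,g|v|^{q-2}v^* .$$
The quadratic expression has real part $(q-1)\xi^T\bar a\xi+\zeta^T\bar a\zeta$. Its imaginary part is $O(q|\xi||\zeta|)$, which is at most $C\sqrt q$ times the real part. Taking real and then imaginary parts, we obtain
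$$|\omega|\,\|v\|_{L^q(\bar p)}\lesssim\sqrt q\,\|g\|_\infty .$$
Now $\bar p\ge e^{-CR}$, and $|v|\ge1/2$ on a ball of radius $c$. Since $q=R$, it follows that $\|v\|_{L^q(\bar p)}\ge c$. Thus $\delta\ge c/\sqrt R$. □

## 4.2 Turning Points of a Smooth Statistic

Let $\bar\varphi\in C(\mathbb T)$ be real with $|\bar\varphi|\le1$, and put $\bar u_t=\bar P_t\bar\varphi$. Define
$$L=\lceil CMR\log R\rceil,\qquad\kappa(t)=M(\log R)^2/t .$$

**Lemma 4.** *For each $z$, the function $t\mapsto\bar u_t(z)$ on $[1,T_0]$ is a sum of two functions. The first is monotone on each interval of a partition into at most $L$ intervals. The second has supremum norm and total variation at most $1$. Moreover, $\|\partial_t\bar u_t\|_\infty\lesssim\kappa(t)$ on $[1,T_0]$.*

**Proof** A Neumann series extends Proposition 1 to $|\operatorname{Re}\zeta|\le|\operatorname{Im}\zeta|/(2M)$. In the right half-plane, the resolvent has norm at most $1/\operatorname{Re}\zeta$. Thus
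$$\|(\zeta-\bar{\mathcal A})^{-1}\|\lesssim M/|\zeta|\qquad\text{for }|\arg\zeta|\le\pi/2+c/M .$$
The contour formula for the semigroup then extends $\bar P_t$ holomorphically to $|\arg t|\le c'/M$, with norm $O(M^2)$.

Cover $[1,T_0]$ by $O(MR)$ consecutive intervals $I=[t,(1+c''/M)t]$. Choose $c''$ so that the disc of radius $4|I|$ about $t$ lies in this sector. On $I$, replace $\bar u_\cdot(z)$ by its Taylor polynomial at $t$ of degree $D$.

By Cauchy's estimates, the error is $O(M^22^{-D})$ and its derivative is $O(M^22^{-D}/|I|)$. Take $D=\lceil C\log R\rceil$. Then the error has supremum norm and total variation at most $1$, including its jumps between intervals.

Each polynomial has at most $D$ monotone pieces. It is bounded by $2$ on $I$, so Markov's inequality for polynomials bounds its derivative by $4D^2/|I|$. This gives the last claim. □

# Chapter 5. A Global Weak Error Result

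## 5.1 Convex Functions with a Moving Kink

**Lemma 5.** *For each $z$ there is a function $\psi_z$ on $[1,T_0]\times[-1,1]$ such that:*

1. *$\psi_z(t,v)$ is non-increasing in $t$;*
2. *$\psi_z(t,v)-\frac12|v-\bar u_t(z)|$ is convex in $v$;*
3. *$|\psi_z|$ and the Lipschitz constant of $\psi_z(t,\cdot)$ are $O(\sqrt L)$.*

*The functions can be chosen measurably in $z$.*

**Proof** Write $\bar u_t(z)=\alpha(t)+e(t)$ as in Lemma 4, with $\alpha$ piecewise monotone. Put $w=L^{-1/2}$ and define the non-decreasing ramp
$$\beta(y)=\begin{cases}0,&y\le0,\\ y-y^2/(2w),&0\le y\le w,\\ w/2,&y\ge w.\end{cases}$$
The function $\beta(y)+y^2/(2w)-|y|/2$ is convex. On the $i$-th interval of the partition, set
$$\psi^0(t,v)=\beta\big(\pm(v-\alpha(t))\big)+\frac{v^2}{2w}+(L-i)w .$$
We take the plus sign if $\alpha$ is non-decreasing there, and the minus sign otherwise.

Then $\psi^0$ is non-increasing in $t$ within each interval. Between intervals, the first term rises by at most $w/2$, while the last falls by $w$. On $[-2,2]$, the function $\psi^0(t,\cdot)$ is $(1+2/w)$-Lipschitz and has size $O(1/w+Lw)=O(\sqrt L)$. Hence
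$$\psi_z(t,v)=\psi^0(t,v-e(t))+(1+2/w)\operatorname{Var}_{[t,T_0]}(e)$$
has all three properties, where $\operatorname{Var}$ denotes total variation. The Taylor polynomials and their turning points depend measurably on $z$. □

## 5.2 A Bounded Submartingale

Put $K=n\sqrt L$. Let $\Pi=R^{3d/2+1}$ in general, and $\Pi=R^{d+1}$ under Condition 3. By Proposition 1 and $\log T_0\lesssim R$,
$$K+\int_1^{T_0}\kappa(t)\,dt\lesssim\Pi .\tag{5.1}$$
Below, $t$ is the time remaining, so it decreases as the process runs.

**Proposition 2.** *For small $\eta$, there are functions $\Phi_t$, $6\le t\le T_0$, with $|\Phi_t|\lesssim K$, such that for $7\le t\le T_0$:*
$$\bar P_\eta\Phi_{t-\eta}-\Phi_t\ge\eta\big(\Omega[\bar u_t]-C\kappa(t)\big),\tag{5.2}$$
$$|\nabla^j\Phi_{t-\eta}|\lesssim K\big(\Omega[\bar u_t]+\min(1,\kappa(t))\big),\qquad1\le j\le2k+2 .\tag{5.3}$$

**Proof** We repeatedly use the following consequence of Lemma 4:
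$$\|\bar u_{t-s}-\bar u_t\|_\infty\lesssim\min(1,s\kappa(t)),\qquad0\le s\le5.\tag{5.4}$$
Let $J=\lceil1/\eta\rceil$ and $\tau=J\eta\in[1,2]$. Define
$$H_t(x)=\int_{\mathbb T}\psi_z(t,\bar u_t(x))\,dz,\qquad G_t=\eta\sum_{j=J}^{2J-1}\bar P_{j\eta}H_{t-j\eta},\qquad\Phi_t=C_3G_t+\Omega[\bar u_t].$$
By Lemma 5, $H_t$ is a function of $\bar u_t$ whose size and Lipschitz constant are $O(K)$. Thus $|\Phi_t|\lesssim K$, and (5.3) follows from (3.1), (3.3) and (5.4).

With $t'=t-\tau$, the sum defining $G$ telescopes:
$$\bar P_\eta G_{t-\eta}-G_t=\eta\,\bar P_\tau\big(\bar P_\tau H_{t'-\tau}-H_{t'}\big).\tag{5.5}$$
For real $v,v',v''$, put
$$\mathcal B(v,v',v'')=|v'-v''|-|v-v''|-\operatorname{sgn}(v-v'')(v'-v),\qquad \operatorname{sgn}0=0 .$$
This is non-negative and $2$-Lipschitz in $v'$. It is at least $|v'-v''|$ whenever $v''$ lies between $v$ and $v'$, endpoints included.

Since $\bar u_{t'}(y)=E^y\bar u_{t'-\tau}(\bar Z_\tau)$, properties 1 and 2 of Lemma 5 and Jensen's inequality give
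$$\big(\bar P_\tau H_{t'-\tau}-H_{t'}\big)(y)\ge\frac12\int_{\mathbb T}E^y\,\mathcal B\big(\bar u_{t'}(y),\bar u_{t'-\tau}(\bar Z_\tau),\bar u_{t'}(z)\big)\,dz .$$
Insert this in (5.5). The integrand is non-negative, so we may restrict all three spatial variables to $B(x,2)$. By (F2) and (5.4), the right side of (5.5) at $x$ is at least
$$c\eta\iiint_{B(x,2)^3}\mathcal B\big(\bar u_{t'}(y),\bar u_{t'}(y'),\bar u_{t'}(z)\big)\,dy\,dy'\,dz-C\eta\kappa(t).$$

The sum of $\mathcal B$ over the six orderings of three numbers is at least their maximum minus their minimum. By symmetry, the triple integral is therefore at least $c\,o_2[\bar u_{t'}](x)$. Using (5.4) again,
$$\bar P_\eta G_{t-\eta}-G_t\ge\eta\big(c\,o_2[\bar u_t]-C\kappa(t)\big).$$

Finally, $|\bar{\mathcal A}^2\Omega[v]|\lesssim\Omega[v]$ by (3.1). Dynkin's formula, (3.2) and (5.4) give
$$\bar P_\eta\Omega[\bar u_{t-\eta}]-\Omega[\bar u_t]\ge\eta\big((2-C\eta)\Omega[\bar u_t]-Co_2[\bar u_t]-C\kappa(t)\big).$$
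For a large constant $C_3$, the last two inequalities imply (5.2). □

## 5.3 The Main Theorem

**Theorem 1.** *Assume Conditions 1, 2 and 4. Then for every $\varphi\in C_b^{2k+2}(\mathbb R^d)$,*
$$\sup_{N\ge0}\big|E^{x_0}\varphi(X_N)-E^{x_0}\varphi(Z_{N\eta})\big|\le C\,\|\varphi\|_{C^{2k+2}}\;\eta^kR^{3d/2+1}.$$
*If Condition 3 also holds, then $R^{3d/2+1}$ can be replaced by $R^{d+1}$. The constant $C$ depends only on $d$, $k$ and $\Lambda$.*

**Proof** Normalize $\|\varphi\|_{C^{2k+2}}=1$. The error is at most $2$, so we may assume that $\eta^k\Pi$ is below any given small constant. Put $u_t=P_t\varphi$ and $t_m=(N-m)\eta$. As in Milstein's argument,
$$E\varphi(X_N)-E\varphi(Z_{N\eta})=\sum_{m=0}^{N-1}E\,(Q-P_\eta)u_{t_m-\eta}(X_m).\tag{5.6}$$
We divide the sum according to the remaining time $t_m$.

*Step 1: $t_m<7$.* The derivatives of $u$ are bounded here. By Lemma 2(2) and Condition 4, these terms contribute $O(\eta^k)$.

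*Step 2: $t_m>T_0$.* Apply (F1) to $u-p(\varphi)$. By Lemma 1, the hypothesis of Lemma 2(3) holds, up to a constant factor, with $\epsilon=e^{C_0R}\exp(-t_me^{-C_0R})$. Summing the geometric series bounds these terms by
$$C\eta^ke^{C_0R}\exp(-c_0T_0e^{-C_0R}).$$
This is $O(\eta^k)$ once $C_1$ is large.

*Step 3: passing to the torus.* Let $\mathcal I$ be the set of indices with $7\le t_m\le T_0$. Let $\bar\varphi$ be the periodic extension of $\chi\varphi$, and let $\bar u_t=\bar P_t\bar\varphi$.

The two diffusions have the same law until they leave $B(0,R')$. The drift inequality of Lemma 1 therefore gives
$$|u_t(y)-\bar u_t(y)|\le T_0e^{C_0R}e^{\theta_0(|y|-R')},\qquad t\le T_0 .$$
For $|y|\le R'-1$, apply (F1) to $u-\bar u$. Elsewhere, bound the derivatives of $u$ and $\bar u$ separately, using (F1) and (F2). Then Lemma 2(3) applies to $u-\bar u$, up to a constant factor, with $\epsilon=T_0e^{C_0R-\theta_0R'}$.

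There are at most $T_0/\eta$ indices in $\mathcal I$. For $C_2$ large, replacing $u$ by $\bar u$ in these terms thus costs $O(\eta^k)$. By Condition 4, we can also arrange that
$$E\big[\lambda(X_m)^{C_0};\,|X_m|>R'/2\big]+e^{-R'}\le1/T_0\qquad\text{for all }m.\tag{5.7}$$

Write $\Omega_m=E\,\Omega[\bar u_{t_m}](X_m)$. Since $\bar u_{t-\eta}=\bar P_1\bar u_{t-\eta-1}$, (3.3) and (5.4) bound its derivatives by $C(\Omega[\bar u_t]+\kappa(t))$. Use Lemma 2(1) on $B(0,R'/2)$, and Lemma 2(2) with (5.7) outside. This gives
$$E\big|(Q-P_\eta)\bar u_{t_m-\eta}(X_m)\big|\lesssim\eta^{k+1}\big(\Omega_m+\kappa(t_m)+1/T_0\big).\tag{5.8}$$

*Step 4: summing the oscillations.* We evaluate $\Phi$ along the discretization. On $B(0,R'/2)$, Lemma 2(1) and (5.3) control $(Q-P_\eta)\Phi_{t-\eta}$. From this ball, the diffusion leaves $B(0,R')$ within time $\eta$ with probability at most $Ce^{-cR'^2/\eta}\lesssim\eta e^{-R'}$. Hence $|(P_\eta-\bar P_\eta)\Phi_{t-\eta}|\lesssim K\eta e^{-R'}$ there. Outside the ball we use Lemma 2(2). With (5.7), we obtain
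$$E\big|(Q-\bar P_\eta)\Phi_{t_m-\eta}(X_m)\big|\lesssim\eta^{k+1}K\big(\Omega_m+\kappa(t_m)\big)+\eta K/T_0 .$$

By (5.1), $\eta^kK$ is small, so this error can be absorbed in (5.2):
$$E\Phi_{t_{m+1}}(X_{m+1})-E\Phi_{t_m}(X_m)\ge\frac\eta2\Omega_m-C\eta\kappa(t_m)-C\eta K/T_0 .$$
Sum over $\mathcal I$. The left side telescopes to $O(K)$, so
$$\eta\sum_{m\in\mathcal I}\Omega_m\lesssim K+\int_1^{T_0}\kappa(t)\,dt\lesssim\Pi .$$
By (5.8), the remaining terms of (5.6) contribute $O(\eta^k\Pi)$. □

# Chapter 6. Optimization Error

We now apply Theorem 1 to the diffusions designed to target $p_\gamma\propto e^{-\gamma f}$:
$$dZ_t=b_\gamma(Z_t)\,dt+\gamma^{-1/2}\sigma(Z_t)\,dW_t,\qquad b_\gamma=-\tfrac12(a+S)\nabla f+\tfrac1{2\gamma}\langle\nabla,a+S\rangle .$$
Langevin dynamics is the case $a=2I$, $S=0$.

**Theorem 2.** *Suppose that:*

* *$e^{-f}$ is integrable, and $f$ has bounded derivatives of orders $2$ to $7$;*
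* *$\sigma$ and the skew-symmetric field $S$ are bounded, with bounded derivatives up to order $6$, and $a=\sigma\sigma^T$ is uniformly elliptic;*
* *uniformly in $\gamma\ge1$, the derivatives of $b_\gamma$ of orders $1$ to $6$ are bounded, and $\langle b_\gamma(x),x\rangle\le-\alpha|x|^2+\beta$ with $\alpha>0$.*

*Fix $x_0$. There are $c,C>0$, independent of $\gamma$, $\eta$ and $N$, such that the Euler discretization with $\eta\le c/\gamma$ satisfies*
$$|Ef(X_N)-Ef(Z_{N\eta})|\le C\big(\eta\gamma^{d+2}+e^{-\gamma}\big)$$
*for all $N$ and all $\gamma\ge1$. Consequently,*
$$Ef(X_N)-\min f\le C\eta\gamma^{d+2}+|Ef(Z_{N\eta})-p_\gamma(f)|+\frac{C\log(e\gamma)}\gamma .$$

**Proof** Let $\mathcal W(x)=e^{\epsilon\gamma|x|^2}$, with $\epsilon$ a small constant. A Gaussian integral and dissipativity give
$$Q\mathcal W(x)\le\mathcal W(x)\exp\big(\epsilon\eta\gamma(C-\alpha|x|^2)\big)\le(1-c\eta\gamma)\mathcal W(x)+\eta\gamma e^{C\gamma}.$$
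Similarly, $\mathcal A\mathcal W\le-c\gamma\mathcal W+e^{C\gamma}$. Thus $E\mathcal W(X_m)$ and $E\mathcal W(Z_t)$ are at most $e^{C\gamma}$ at all times. Cutting $f$ off smoothly outside a large fixed ball changes both expectations by $O(e^{-\gamma})$.

The process $\gamma Z_{t/\gamma}$ has coefficients $b_\gamma(y/\gamma)$ and $\sigma(y/\gamma)$. It satisfies Conditions 1–3 with $U(y)=\gamma f(y/\gamma)$, $R=C\gamma$, and $\Lambda$ independent of $\gamma$. Its Euler discretization with step size $\gamma\eta$ is $\gamma X_m$. By the moment bound just proved, this chain satisfies Condition 4 with $k=1$. Theorem 1 gives the error $C(\gamma\eta)\gamma^{d+1}$.

The last claim follows from the sub-optimality bound $p_\gamma(f)-\min f\le C\log(e\gamma)/\gamma$, valid for dissipative diffusions and objectives with bounded Hessian ([EMS18]; [Tou19, Proposition 4]). □

In particular, $\eta=c\gamma^{-d-3}$ keeps the discretization error at $O(1/\gamma)$ for as long as the algorithm runs.

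# Chapter 7. Examples: Sharpness of the Exponents

**Theorem 3.** *Let $d\ge2$ and $k=1$. There are $\Lambda,c,C$, depending only on $d$, such that the following holds for all large $R$. There are a diffusion satisfying Conditions 1 and 2, a step size $\eta\le R^{-3d/2}(\log R)^C$, a point $x_0$, and a function $\varphi$ with $\|\varphi\|_{C^4}\le1$, for which the Euler discretization satisfies Condition 4 and*
$$\sup_N|E^{x_0}\varphi(X_N)-E^{x_0}\varphi(Z_{N\eta})|\ge c(\log R)^{-14}.$$
*The same holds for a diffusion that also satisfies Condition 3, with a step size $\eta\le R^{-d}(\log R)^C$.*

Thus Theorem 1 fails with any exponent below $3d/2$ in general, and with any exponent below $d$ in Gibbs form. The proof occupies the rest of this chapter.

## 7.1 A Diffusion on a Long Ring

Put $r=(\log R)^2$ and $\delta=r^{-4}$. Take a Hamiltonian cycle in a cubic grid of even side and spacing of order $r^6$, and round its corners. After a bounded dilation, this gives a smooth closed curve $\Gamma$ in $B(0,R/3)$. Its length $\mathsf P$ can be any prescribed value comparable to a small multiple of $R^dr^{-6(d-1)}$.

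Parametrize $\Gamma$ by arclength. Choose a periodic orthonormal normal frame $e_i$ by parallel transport, correcting the holonomy along one edge. The derivatives of the tangent and of the frame are $O(r^{-6})$, and the tube of radius $3r$ is embedded.

On this tube, use coordinates $(s,y)\in(\mathbb R/\mathsf P\mathbb Z)\times\mathbb R^{d-1}$ defined by
$$x=\Gamma(s-\Theta(y))+\sum_iy_ie_i(s-\Theta(y)),\qquad\Theta(y)=\frac{y_1^4+24ry_1^2}{r^3}.$$
The chart and its inverse have bounded derivatives. Let $V'$ be smooth, bounded and $\mathsf P$-periodic, with bounded derivatives. For $|y|\le2r$, define
$$\mathcal A=\mathcal L+\Delta_y-r^{-1}\langle y,\nabla_y\rangle,\qquad\mathcal L=\partial_s^2-V'(s)\partial_s .$$

Over $2r\le|y|\le3r$, interpolate to $a=2I$ and $b=0$. Outside $B(0,2R/3)$, turn on a unit inward radial drift. Conditions 1 and 2 then hold. Since the coefficients are bounded, the function $\mathcal V$ of Lemma 1 also gives Condition 4 for small $\eta$.

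When $V=0$, the generator in the tube is reversible for $e^{-|y|^2/(2r)}ds\,dy$. In that case we interpolate $a$ and the potential instead, so that Condition 3 holds as well.

**The bias of the Euler discretization.** Let $\mathcal A_x$ be the generator with coefficients frozen at $x$, so that $Qv(x)=(e^{\eta\mathcal A_x}v)(x)$. For a straight tube, $s$ is a linear function plus $\Theta(y)$. Hence
$$\mathcal A_x^2s=\Theta''''-\frac{2y_1}r\Theta'''+\frac{y_1^2}{r^2}\Theta''=\frac{24+12y_1^4/r^2}{r^3}.$$
Curvature changes this by $O(r^{-5})$. So $B(x):=\frac12\mathcal A_x^2s(x)$ satisfies $2r^{-3}\le B\lesssim1$. The discretization pushes $s$ forward everywhere in the tube.

In both examples, $1/\eta$ and the number of steps $N$ lie between fixed positive powers of $R$. We may therefore replace $\bar W_m$ by $\bar W_m1_{|\bar W_m|\le\eta^{-1/4}}$, at a cost smaller than any power of $1/R$. The steps are then short, and $s$ lifts to $\mathbb R$. For $|y|\le r$ and smooth $g$, Taylor expansion gives
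$$Q(g\circ s)-g=\eta\mathcal Lg+\eta^2Bg'+O\Big(\eta^2\max_{2\le j\le4}|g^{(j)}|+\eta^3\max_{1\le j\le6}|g^{(j)}|\Big).\tag{7.1}$$
The maxima are taken within unit distance of $s$.

Start both processes at $s=0$, $y=0$. Stop them at time $N\eta$, or earlier if $|y|>r$. Before stopping, the expectation of $e^{|y|^2/(4r)}$ grows at rate at most $C$, for either process. Early stopping therefore has probability $O((1+N\eta)e^{-r/4})$, which is negligible.

**The test function.** In each example we will find $h$ with $h(0)=0$ and $h(s+\mathsf P)=h(s)+\mu$. Its first four derivatives will be $O(\mu)$, and $\mathcal Lh$ will be constant. Let $D$ be the value of $h(s)-t\,\mathcal Lh$ at the stopping time. For the diffusion, $ED=0$. We will show that
$$ED\gtrsim\delta\mu r^{-3}\ \text{ for the discretization},\qquad ED^2\lesssim\delta^2\mu^2\ \text{ for both processes}.\tag{7.2}$$

Take $\varphi=c\sin\big(2\pi(h(s)-N\eta\mathcal Lh)/\mu\big)$, cut off for $|y|>2r$. Since $|\sin v-v|\le v^2$, the two expectations of $\varphi$ differ by at least
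$$c\delta r^{-3}-C\delta^2\gtrsim r^{-7}.$$
This is the bound in Theorem 3, so it remains to prove (7.2).

## 7.2 The Gibbs Example

Take $V=0$, $h(s)=s$ and $\mu=\mathsf P$. Choose $\eta=1/(\delta\mathsf P)$ and $N\eta\asymp\delta^2\mathsf P^2$.

By (7.1), the drift of $s$ in one step lies between $r^{-3}\eta^2$ and $C\eta^2$. Its conditional variance is $O(\eta)$. Since $N\eta^2\asymp\delta\mu$ and $N\eta\asymp\delta^2\mu^2$, the bounds (7.2) follow for the discretization. For the diffusion, $s$ is a Brownian motion with variance $2t$. Finally, $\eta\le R^{-d}(\log R)^C$.

## 7.3 A Clock

The second example is a ring of barriers that keeps time for many revolutions, like the stochastic clocks of [BS17]. We insert one long flat stretch, whose crossing time is very sensitive to the bias.

Let $\ell$ be an integer and put $H=\frac32\log\ell$. One period of $V'$ consists of $\ell+1$ blocks:

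* In each of $\ell$ *teeth*, $V$ has slope $1$ over a length $H$, and then slope $-1$ over a length $3H$.
* In one *flat block*, $V$ is constant over a length $\ell$, and then has slope $-1$ over a length $2H$.

Every block lowers $V$ by $2H$. Mollify $V$ on the unit scale, which changes it by $O(1)$. The period is $\mathsf P\asymp\ell\log\ell$, so we can take $\ell\ge R^d(\log R)^{-C}$.

**Passage times.** Define
$$\rho(s)=\int_{-\infty}^se^{V(s)-V(u)}du,\qquad\tilde\rho(s)=\int_s^\infty e^{V(u)-V(s)}du .$$
Measure $s$ and $V$ from the start of the current block. Direct integration gives the following.

| Part of the block | $\rho$ | $\tilde\rho$ |
|---|---|---|
| rise of a tooth | $\asymp e^V$ | $\lesssim e^{H-V}$ |
| fall of a tooth | $\asymp1+e^V$ | $\lesssim1+e^{-H-V}$ |
| flat stretch | $\asymp1+s$ | $\asymp1+\ell-s$ |
| fall after the flat stretch | $\asymp1+\ell e^V$ | $\lesssim1+e^{-H-V}$ |

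In particular, $1\lesssim\rho\lesssim\ell^{3/2}$, and $\rho\tilde\rho\lesssim\ell^{3/2}$ off the flat stretch. Since $\rho'=1+V'\rho$, the derivatives of $\rho$ are $O(\rho)$.

For periodic $w$, define $g_w$ by $g_w(0)=0$ and
$$g_w'(s)=\int_{-\infty}^se^{V(s)-V(u)}w(u)\,du .$$
Then $\mathcal Lg_w=w$. By Fubini's theorem, $g_w$ gains $I_w=\int_0^{\mathsf P}w\tilde\rho$ per period. Take $h=g_1$, so that $h'=\rho$ and $\mathcal Lh=1$. The table gives
$$\mu=I_1=\int_0^{\mathsf P}\rho\asymp\ell^{5/2},\qquad I_\rho\asymp\ell^3,\qquad I_{\rho^2}\lesssim\ell^4 .$$
The part of $I_\rho$ off the flat stretch is only $O(\ell^{5/2}\log\ell)$.

Fubini's theorem also gives
$$g_\rho'(s)=\int_{-\infty}^s(s-u)e^{V(s)-V(u)}du\lesssim\ell\rho(s),$$
$$g_{\rho^2}'(s)=\int_{-\infty}^s(h(s)-h(u))e^{V(s)-V(u)}du\lesssim\ell^2\rho(s).$$
Indeed, a block has length $O(\ell)$ and increases $h$ by $O(\ell^2)$. The weight of the $j$-th preceding block is $O(2^{-j})$ for $j\ge2$.

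**Occupation times of the discretization.** Choose
$$\eta=\ell^{-3/2}/\delta,\qquad J=\delta^2\ell,\qquad N=\lceil J\mu/\eta\rceil .$$
Then $\eta\le R^{-3d/2}(\log R)^C$.

Let $\Sigma_w=\eta E\sum_mw(s(X_m))$, with the sum taken over the steps before stopping. Let $\nu$ be the expected displacement of $s$ divided by $\mathsf P$. Summing (7.1) for $g_w$ gives
$$I_w\nu+O(I_{|w|})=\Sigma_w+O(\eta\ell^j\Sigma_\rho).\tag{7.3}$$
Here $j=0$ for $w=1$, and $j=2$ for $w=\rho^2$. We take $j=1$ when $w$ is $\rho$ times a bounded function with bounded derivatives.

Since $\eta\ell\to0$, the case $w=\rho$ gives $\Sigma_\rho\lesssim\ell^3(|\nu|+1)$. The case $w=1$, together with $\eta\ell^3=o(\mu)$ and $\Sigma_1\le N\eta$, then gives $|\nu|\lesssim J$. Consequently
$$\Sigma_\rho\lesssim J\ell^3,\qquad\Sigma_{\rho^2}\lesssim J\ell^4.\tag{7.4}$$
These bounds hold from every starting point with $|y|\le r$. From our starting point, early stopping is negligible, so $\Sigma_1\asymp J\mu$ and $\nu\asymp J$.

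**The mean of $D$.** Let $\chi_1$ be a unit-scale cutoff of the interior of the flat stretch, where $h''=1$. By (7.1), the drift of $D$ in one step is at least $\eta^2(w-C)$, where
$$w=\rho\,\big(r^{-3}\chi_1-C(1-\chi_1)\big).$$
The flat stretch dominates $I_w$, so $I_w\gtrsim r^{-3}\ell^3$. By (7.3) and (7.4), $\Sigma_w\gtrsim r^{-3}J\ell^3$. Therefore
$$ED\ge\eta(\Sigma_w-CJ\mu)\gtrsim r^{-3}\eta J\ell^3\asymp\delta\mu r^{-3}.$$

**The second moment of $D$.** The martingale part of $D$ has variance $O(\Sigma_{\rho^2})=O(\delta^2\mu^2)$. The drift in one step has absolute value at most $C\eta^2\rho$.

By the Markov property, the second moment of a non-negative additive functional is at most twice the square of its largest expectation over starting points. By (7.4), the total drift therefore has second moment $O((\eta J\ell^3)^2)=O(\delta^2\mu^2)$.

For the diffusion, $D$ is a martingale, and Dynkin's formula gives (7.3) without its last term. Hence $ED^2\lesssim J\ell^4\asymp\delta^2\mu^2$ there too. This proves (7.2), and with it Theorem 3. □

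# Chapter 8. Conclusion

For smooth, confined diffusions with bounded elliptic noise, local weak error and moment bounds control the error at all times, with a constant polynomial in the radius of confinement. Up to one power of the radius, the worst-case constant for the Euler discretization is the volume for diffusions in Gibbs form. In general it is the volume to the power $3/2$, for $d\ge2$. The result concerns the step size and does not shorten the time that the diffusion itself needs to converge.

Several questions remain. The gap of one in the exponents is open, and Theorem 3 does not address the best power of $\gamma$ in Theorem 2. Our conditions exclude linearly growing noise, as in the Student-t example of [Tou19], and degenerate noise, as in second-order Langevin dynamics. Both would need replacements for Lemma 3 and Proposition 1.

# Bibliography

[Aro67] D. G. Aronson, *Bounds for the fundamental solution of a parabolic equation*, Bull. Amer. Math. Soc. **73** (1967), 890–896.

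[AS87] D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Stochastic Models **3** (1987), 467–473.

[BS17] A. C. Barato and U. Seifert, *Coherence of biochemical oscillations is bounded by driving force and network topology*, Phys. Rev. E **95** (2017), 062409.

[CDO21] D. Crisan, P. Dobson, and M. Ottobre, *Uniform in time estimates for the weak error of the Euler method for SDEs and a pathwise approach to derivative estimates for diffusion semigroups*, Trans. Amer. Math. Soc. **374** (2021), 3289–3330.

[EMS18] M. A. Erdogdu, L. Mackey, and O. Shamir, *Global non-convex optimization with discretized diffusions*, Advances in Neural Information Processing Systems, 2018.

[Fri64] A. Friedman, *Partial differential equations of parabolic type*, Prentice-Hall, 1964.

[HM11] M. Hairer and J. C. Mattingly, *Yet another look at Harris' ergodic theorem for Markov chains*, Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkhäuser, 2011, 109–117.

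[Lun95] A. Lunardi, *Analytic semigroups and optimal regularity in parabolic problems*, Birkhäuser, 1995.

[LWY26] W. Lyu, X. Wang, and B. Yang, *A unified framework for Wasserstein convergence of ULMC methods beyond log-concavity: old and new*, arXiv:2609.20713 (2026).

[MFWB19] W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett, *Improved bounds for discretization of Langevin diffusions: near-optimal rates without convexity*, arXiv:1907.11331 (2019).

[Mil94] G. N. Milstein, *Numerical integration of stochastic differential equations*, Springer, 1994.

[MST10] J. C. Mattingly, A. M. Stuart, and M. V. Tretyakov, *Convergence of numerical time-averaging and stationary measures via Poisson equations*, SIAM J. Numer. Anal. **48** (2010), 552–577.

[OCi93] C. A. O'Cinneide, *Entrywise perturbation theory and error analysis for Markov chains*, Numer. Math. **65** (1993), 109–120.

[Ouh05] E. M. Ouhabaz, *Analysis of heat equations on domains*, Princeton University Press, 2005.

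[RRT17] M. Raginsky, A. Rakhlin, and M. Telgarsky, *Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis*, arXiv:1702.03849 (2017).

[SS24] K. Schuh and I. Souttar, *Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems*, arXiv preprint (2024).

[Tal90] D. Talay, *Second-order discretization schemes of stochastic differential systems for the computation of the invariant law*, Stochastics Stochastics Rep. **29** (1990), 13–36.

[Tou19] A. Toulis, *Discretized diffusions and their applications in global non-convex optimization*, M.Sc. thesis, University of Toronto, 2019.

[TVW15] E. Thiede, B. Van Koten, and J. Weare, *Sharp entrywise perturbation bounds for Markov chains*, SIAM J. Matrix Anal. Appl. **36** (2015), 917–941.
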